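# The Exact Rate of Monotone Accelerated Proximal Gradient with Fluctuating Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone accelerated proximal gradient method (APG) of Li and Lin on convex problems, when the stepsizes vary arbitrarily within a factor $\kappa$ and satisfy the usual descent inequality. With the standard momentum, its dimension-free worst-case rate is $\Theta(N^{-6/(2\kappa+1)})$. With momentum coefficients of the form $1-r/k$, the rate $O(N^{-2})$ holds for all such stepsizes if and only if $r\ge 2\kappa+1$. Without the comparison of function values, the method can diverge for every $\kappa>1$. We also show that Li and Lin's line search version, with the second Barzilai-Borwein quotient, has no dimension-free polynomial rate in terms of the initial distance and gap.

We study the problem

$$\min_x\ F(x)=f(x)+g(x),\tag{1}$$

where $f$ and $g$ are convex and $f$ is smooth.

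Monotone APG [1] keeps the better of an extrapolated step and a plain proximal gradient step. For convex problems and a fixed stepsize it has the rate $O(N^{-2})$ [1, Theorem 2]. Section 2.1 of [1] asserts that this survives a line search with Barzilai-Borwein (BB) initialization, provided that the search enforces the descent inequality (2) below. Such a search moves the stepsize both up and down, while the momentum ignores these changes. How much acceleration is left?

The answer depends on the ratio $\kappa$ of the largest stepsize to the smallest. For the standard momentum the exponent is $6/(2\kappa+1)$ (Theorems 1 and 2). A factor of two in the stepsizes thus turns $N^{-2}$ into $N^{-6/5}$. Beyond $\kappa=5/2$, the guarantee is worse than that of the proximal gradient method. The assertion about the BB rule fails (Theorem 3).

On the other hand, a momentum sequence that depends only on $\kappa$ restores $O(N^{-2})$ (Corollary 1). Proposition 1 shows that this relies on the comparison step, which [1] uses to handle nonconvexity. Our lower bounds use a Hilbert space, or a dimension that grows with $N$.

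## 1 Preliminaries

### 1.1 Basic Assumptions

We work in $\mathbb R^n$ or in a real Hilbert space. The function $f$ is convex with $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. We assume that $F$ has a minimizer $x^*$, write $F^*=F(x^*)$, and start from $x_0\in\operatorname{dom}g$. The letters $c,C$ denote positive constants that do not depend on iteration indices.

### 1.2 Proximal Gradient Step

Let $T_\alpha(y)=\operatorname{prox}_{\alpha g}(y-\alpha\nabla f(y))$, with $T_0(y)=y$. The *descent inequality* for $z=T_\alpha(y)$ is

$$f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\tfrac1{2\alpha}\|z-y\|^2.\tag{2}$$

It holds whenever $0<\alpha\le1/L$. By [3, Lemma 2.3] it implies

$$2\alpha\,(F(z)-F(x))\le\|y-x\|^2-\|z-x\|^2\quad\text{for all }x.\tag{3}$$

If $\xi\in\partial F(x)$, then $x=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)+\alpha\xi)$. Nonexpansiveness and convexity therefore give

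$$\|T_\alpha(x)-x\|\le\alpha\|\xi\|,\qquad F(T_\alpha(x))\ge F(x)-\alpha\|\xi\|^2.\tag{4}$$

### 1.3 Momentum

**Definition 1** A sequence $t_0=0$, $1=t_1<t_2<\cdots$ has *damping* $r>1$ if $t_{k+1}-t_k=\frac1{r-1}+O(1/k)$.

In this case $t_k=\frac{k}{r-1}+O(\log k)$. We put $\beta_1=0$ and

$$\beta_k=\frac{t_{k-1}-1}{t_k}=1-\frac rk+O(k^{-3/2}),\qquad k\ge2.\tag{5}$$

The standard sequence $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$ of [1, 2, 3] has $r=3$. The sequences of [6] have $r>3$.

## 2 Monotone APG

Algorithm 1 is the method of [1] with the stepsizes left free.

**Algorithm 1** monotone APG with variable stepsizes

Set $z_1=x_1=x_0$. For $k=1,2,\dots$ compute

$$y_k=x_k+\frac{t_{k-1}}{t_k}(z_k-x_k)+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),$$

$$z_{k+1}=T_{\alpha_k}(y_k),\qquad v_{k+1}=T_{\alpha'_k}(x_k),$$

$$x_{k+1}=\begin{cases}z_{k+1},&\text{if }F(z_{k+1})\le F(v_{k+1}),\\ v_{k+1},&\text{otherwise.}\end{cases}$$

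Fix $\underline\alpha>0$, $\kappa\ge1$ and $\delta>0$. We call a run *admissible* if, for every $k$, we have $\alpha_k\in[\underline\alpha,\kappa\underline\alpha]$, the step from $y_k$ to $z_{k+1}$ satisfies (2), and

$$F(v_{k+1})\le F(x_k)-\delta\|v_{k+1}-x_k\|^2.\tag{6}$$

The choice $\alpha'_k=0$ is allowed and gives monotone FISTA [4]. Throughout,

$$b=\frac{2r}{2\kappa+1}.$$

**Theorem 1** Let $\{t_k\}$ have damping $r$. Every admissible run satisfies

$$F(x_N)-F^*\le C\left(\frac{\|x_0-x^*\|^2}{\underline\alpha}+F(x_0)-F^*\right)N^{-\min\{2,b\}},$$

where $C$ depends only on $\kappa$, $\delta\underline\alpha$ and $\{t_k\}$.

For a constant stepsize and no comparison step, the exponent $\min\{2,2r/3\}$ is known from [7, 8]. We borrow from these papers the idea of adding a multiple of $\|x_k-x^*\|^2$ to the usual potential.

**Proof** After scaling and translation, $\underline\alpha=1$, $x^*=0$ and $F^*=0$. Write $F_k=F(x_k)$, $\Delta_k=F_k-F_{k+1}\ge0$ and $t=t_k$. Apply (3) with $x=x_k$ and with $x=0$. Since $F(z_{k+1})\ge F_{k+1}$,

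$$\|z_{k+1}-x_k\|^2-\|y_k-x_k\|^2\le2\kappa\Delta_k,\qquad\|z_{k+1}\|^2-\|y_k\|^2\le-2F_{k+1}.\tag{7}$$

It is the sign of $\Delta_k$ that lets us replace $\alpha_k$ by $\kappa$ here.

Let $u_k=t_ky_k-(t_k-1)x_k$. The formula for $y_{k+1}$ gives $u_{k+1}=tz_{k+1}-(t-1)x_k$. Define

$$\varepsilon=\max\left\{0,\frac{2\kappa+1-r}{(r-1)(2\kappa+1)}\right\},\qquad Q(x,u)=\|u+\varepsilon x\|^2+\varepsilon(1+\varepsilon)\|x\|^2,$$

and $Q_k=Q(x_k,u_k)$. If $\varepsilon>0$, then $\|x\|^2+\|u\|^2\le CQ(x,u)$.

We first update $u$. Expanding the squares gives

$$\begin{aligned}Q(x_k,u_{k+1})-Q_k={}&(1+\varepsilon)t\,(\|z_{k+1}\|^2-\|y_k\|^2)\\&+t(t-1-\varepsilon)(\|z_{k+1}-x_k\|^2-\|y_k-x_k\|^2).\end{aligned}\tag{8}$$

If $t<1+\varepsilon$, the last term is at most $Ct^{-2}Q_k$, because $t(y_k-x_k)=u_k-x_k$. Otherwise (7) applies to it. In both cases

$$Q(x_k,u_{k+1})\le(1+Ct^{-2})Q_k+2\kappa t^2\Delta_k-2(1+\varepsilon)tF_{k+1}.\tag{9}$$

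Next we update $x$. With $x=x_k$, $u=u_{k+1}$ and $d=x_{k+1}-x_k$,

$$Q_{k+1}-Q(x,u)=2\varepsilon\langle u+(1+2\varepsilon)x,d\rangle+\varepsilon(1+2\varepsilon)\|d\|^2.$$

This vanishes if $\varepsilon=0$, so let $\varepsilon>0$. If $x_{k+1}=z_{k+1}$, then $d=(u-x)/t$ and

$$\langle u+(1+2\varepsilon)x,u-x\rangle=\|u\|^2+2\varepsilon\langle u,x\rangle-(1+2\varepsilon)\|x\|^2\le Q(x,u).$$

If $x_{k+1}=v_{k+1}$, then $\|d\|^2\le\Delta_k/\delta$ by (6), and Young's inequality bounds the difference by $2\varepsilon Q(x,u)/t+Ct\Delta_k$. So there are constants $C_0,C_1$ such that, in all cases,

$$Q_{k+1}\le\rho_k\big(Q(x_k,u_{k+1})+C_0t\Delta_k\big),\qquad\rho_k=1+\frac{2\varepsilon}t+\frac{C_1}{t^2}.\tag{10}$$

Put $P_k=2\kappa t_k^2+C_0t_k$. By (9) and (10),

$$Q_{k+1}+\rho_k\big(P_k+2(1+\varepsilon)t\big)F_{k+1}\le\rho_k(1+Ct^{-2})(Q_k+P_kF_k).$$

Definition 1 gives

$$\frac{P_{k+1}}{P_k+2(1+\varepsilon)t}=1+\frac1t\left(\frac2{r-1}-\frac{1+\varepsilon}\kappa\right)+O(t^{-2}).$$

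The bracket is at most $2\varepsilon$ by the choice of $\varepsilon$. After enlarging $C_1$, the ratio is at most $\rho_k$. Hence $H_k=Q_k+P_kF_k$ satisfies

$$H_{k+1}\le(1+2\varepsilon/t_k+C/t_k^2)H_k.$$

Since $\sum_{k<N}1/t_k=(r-1)\log N+O(1)$, we get $H_N\le CN^{2\varepsilon(r-1)}H_1$. Finally, $2\varepsilon(r-1)=\max\{0,2-b\}$, $P_N\ge cN^2$ and $H_1\le C(\|x_0\|^2+F_1)$. ∎

**Corollary 1** Let $t_1=1$, and let $t_{k+1}>1$ solve $t_{k+1}^2-t_{k+1}=t_k^2-t_k+t_k/\kappa$. Then every admissible run satisfies

$$F(x_{N+1})-F^*\le\frac{2\kappa\|x_0-x^*\|^2}{\underline\alpha(N+1)^2}.$$

**Proof** Normalize as above. By (7) and (8) with $\varepsilon=0$, the quantity $\|u_k\|^2+2\kappa(t_k^2-t_k)F_k$ is nonincreasing. Its first value is $\|x_0\|^2$. From $(t_{k+1}-\frac12)^2=(t_k-\frac12)^2+t_k/\kappa$ we get $t_{k+1}\ge t_k+\frac1{2\kappa}$, so $t_k\ge\frac{k+1}{2\kappa}$. Therefore

$$\kappa(t_{N+1}^2-t_{N+1})=\sum_{k=1}^Nt_k\ge\frac{(N+1)^2}{4\kappa}.\qquad∎$$

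**Comparison with earlier stepsize rules.** The backtracking of [3] never increases the stepsize. Time scaling [9] allows it to grow by factors $1+O(1/k)$. The methods of [10, 11] allow larger increases, but recompute the momentum, and hence $y_k$, for each trial stepsize. In Corollary 1 the momentum is fixed in advance, and the stepsize may jump across its whole range at every iteration. We know of no earlier accelerated guarantee of this kind. For $\kappa=1$ the corollary is [1, Theorem 2].

### 2.1 A Matching Lower Bound

**Theorem 2** Let $\kappa\ge1$, and let $\{t_k\}$ have damping $r\le2\kappa+1$. There are stepsizes $\alpha_k\in\{1,\kappa\}$, a convex problem on a separable Hilbert space, and a point $x_0$ with the following properties.

1. For any $\alpha'_k\in[0,\kappa]$, the run is admissible with $\underline\alpha=1$ and $\delta=1/(2\kappa)$. It has $x_{k+1}=z_{k+1}$ for all $k$, and $N^b(F(x_N)-F^*)$ tends to a positive limit.
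2. The problem can be chosen with $f=0$, or with $g=0$ and $L=1/\kappa$.
3. For each large $N$ there is a coercive problem of the same type, in dimension at most $N+2$, with the same $x^*$ and the same first $N$ iterates. It satisfies $F(x_0)-F^*\le C$ and $F(x_N)-F^*\ge cN^{-b}$. If $b>1$, the diameter of $\{F\le F(x_0)\}$ is bounded independently of $N$.

We prescribe the iterates and then interpolate a convex function, as in performance estimation [12]. Ryu [13] used rotating trajectories to slow down the Nesterov flow. Bauschke and Tung [14] used a curve of unit vectors with translation-invariant inner products to show that FISTA need not converge strongly. Our velocities follow a curve of that kind.

What is new is the use of two stepsizes. Most steps are short and only turn the velocity, while almost all of the decrease of $F$ occurs in rare bursts of long steps. Both the gap and the squared speed have order $k^{-b}$. Per step, damping removes a fraction $r/k$ of the speed, and the bursts add $\kappa b/k$ on average. The balance is

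$$\kappa b-r=-b/2,\tag{11}$$

which is the definition of $b$.

A *path* consists of points $p_0,p_1,\dots$ and one further point $p_\infty$. They will become $x_{k+1}=p_k$ and $x^*=p_\infty$. Given stepsizes, put $d_0=0$ and, for $k\ge1$,

$$d_k=p_k-p_{k-1},\qquad y_k=p_{k-1}+\beta_kd_{k-1},\qquad G_k=\frac{y_k-p_k}{\alpha_k}=\frac{\beta_kd_{k-1}-d_k}{\alpha_k}.$$

This $y_k$ agrees with Algorithm 1 as long as every $z_k$ is accepted. Set $G_0=G_1$, $G_\infty=0$, $\alpha_0=\alpha_\infty=\kappa$ and $\varphi_\infty=0$. Define

$$\varphi_k=-\frac12\sum_{i>k}\langle G_{i-1}+G_i,d_i\rangle,\qquad D(j,k)=\varphi_j-\varphi_k-\langle G_k,p_j-p_k\rangle.$$

The series will converge for our paths, and $j,k$ range over $\{0,1,\dots,\infty\}$. For finite indices,

$$D(j,k)=\begin{cases}\sum_{i=k+1}^j\big\langle\tfrac12(G_{i-1}+G_i)-G_k,\,d_i\big\rangle,&j>k,\\[2pt] \sum_{i=j+1}^k\big\langle G_k-\tfrac12(G_{i-1}+G_i),\,d_i\big\rangle,&j<k.\end{cases}\tag{12}$$

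We aim for the inequalities

$$D(j,k)\ge c\,(1+\min\{j,k\})^{-4}+(\kappa-\alpha_j)\,|\langle G_j-G_k,G_j\rangle|\qquad(j\ne k),\tag{13}$$

$$\varphi_{k-1}-\varphi_k\ge ck^{-4}+2\kappa(\|G_{k-1}\|^2+\|G_k\|^2),\qquad\|G_k\|\ge ck^{-2}\qquad(k<\infty).\tag{14}$$

Condition (13) permits convex interpolation, and (14) makes the extrapolated step win the comparison.

**Lemma 1** For every large $n_0$ there are stepsizes in $\{1,\kappa\}$ and a path in $L^2(\mathbb R)$, with $p_k=0$ for $k<n_0$ and for $k=\infty$, such that:

1. $k^b\varphi_k$ has a positive limit, and $G_k$ and $D(j,k)$ are bounded;
2. (13) and (14) hold for all sufficiently large indices;
3. the path is bounded if $b>1$.

**Proof** *Step 1: construction.* Take a smooth function $\chi$ supported in $[0,1]$, with $\int\chi=0$ and $\int\chi^2=1$. Let $e(s)=\chi(\cdot-s)$ and $K(s)=\langle e(s),e(0)\rangle$. Then $K$ is smooth and even, vanishes for $|s|\ge1$, and satisfies $K(s)<K(0)=1$ for $s\ne0$. Since $K''(0)=-\int\chi'^2<0$, there are $s_0\in(0,1)$ and $c_0>0$ with $-K''\ge c_0$ on $[-2s_0,2s_0]$.

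Fix $0<\nu<1/32$, with $4\nu<b-1$ if $b>1$. Put

$$\omega_k=k^{-\nu},\qquad h_k=k^{-1/2-2\nu}.$$

Split the integers $k\ge n_0$ into consecutive *blocks*, the block starting at $n$ having length $\lceil n^{1/4}\rceil$. Its first $\lceil n^{1/4-2\nu}\rceil$ indices form its *burst*. Let $\alpha_k=\kappa$ in bursts and for $k<n_0$, and let $\alpha_k=1$ otherwise.

Let $\tau_k$ vanish outside bursts. On each burst let it be a symmetric tent that vanishes at both ends, scaled to have average $1$ over the block. Then $\tau_k=O(k^{2\nu})$ and $\tau_{k+1}-\tau_k=O(k^{4\nu-1/4})$. Define

$$\mu_k=\frac{\omega_k^2+(b-\omega_k)\tau_k}{k}.$$

For large $n_0$, and because $8\nu<1/4$,

$$\mu_k\ge\omega_k^2/k=h_k^2/\omega_k^2,\qquad\mu_k=O(k^{2\nu-1}),\qquad\mu_{k+1}-\mu_k=o(h_k^2).\tag{15}$$

Set $\sigma_{n_0-1}=1$, and $\theta_k=0$ for $k<n_0$. For $k\ge n_0$ let

$$\sigma_k=\beta_k(1+\alpha_k\mu_k)\sigma_{k-1},\qquad\theta_k=\theta_{k-1}+\alpha_kh_k,\qquad d_k=\sigma_ke(\theta_k).$$

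Then $\theta_k\to\infty$ and $\sigma_k/\sigma_{k-1}=1+O(k^{2\nu-1})$. For $k>n_0$,

$$G_k=\beta_k\sigma_{k-1}\left[\frac{e(\theta_{k-1})-e(\theta_k)}{\alpha_k}-\mu_ke(\theta_k)\right]=-\sigma_kh_k\big(e'(\theta_k)+O(k^{-1/4})\big).\tag{16}$$

*Step 2: speeds and values.* Over the block starting at $n$, the average of $k\mu_k$ is $b-\omega_n+O(\omega_n^2)$, and that of $k\alpha_k\mu_k$ is $\kappa(b-\omega_n)+O(\omega_n^2)$. By (5),

$$\log(\sigma_k/\sigma_{k-1})=-r/k+\alpha_k\mu_k+O(k^{-3/2}).$$

Sum this block by block and use (11). An incomplete block contributes $O(k^{2\nu-3/4})$. For some $A>0$ we obtain

$$\sigma_k^2=Ak^{-b}\left(1+\frac{2\kappa}\nu\omega_k+O(\omega_k^2)\right).$$

From (15), the exact expression in (16), and $K(s)=1+O(s^2)$,

$$-\tfrac12\langle G_{k-1}+G_k,d_k\rangle=\sigma_k^2\big(\mu_k+O(h_k^2)\big).\tag{17}$$

Summing by blocks again gives

$$\varphi_k=Ak^{-b}\left(1+\frac{2\kappa b/\nu-1}{b+\nu}\omega_k+O(\omega_k^2)\right)=\sigma_k^2\big(1-c_1\omega_k+O(\omega_k^2)\big),\tag{18}$$

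where $c_1=(2\kappa+1)/(b+\nu)>0$. Since $b\le2$, (15)–(17) imply (14) for large $k$.

*Step 3: averaging.* The *window* of $k$ is $\{i:|\theta_i-\theta_k|\le2\}$. It contains $O(1/h_k)$ indices. On it, $\sigma_i/\sigma_k$, $h_i/h_k$ and $\omega_i/\omega_k$ are all $1+O(k^{-1/4})$.

Let $\bar\alpha_k=1+(\kappa-1)\omega_k^2$. On a complete block in the window, $\theta$ advances by $(\bar\alpha_k+O(k^{-1/4}))\sum h_i$, and this advance is $O(k^{-1/4})$. Hence, for $j<j'$ in the window,

$$\sum_{j<i\le j'}h_i\psi(\theta_i)=\frac1{\bar\alpha_k}\int_{\theta_j}^{\theta_{j'}}\psi+O(k^{-1/4}),\tag{19}$$

uniformly over functions $\psi$ with a fixed bound and Lipschitz constant. The error term absorbs the at most two incomplete blocks.

By (16), $\langle G_k,d_i\rangle$ vanishes outside the window. Inside, it equals $\sigma_k^2h_i\big(K'(\theta_i-\theta_k)+O(k^{-1/4})\big)$. So (19) gives, uniformly in finite $j\ge0$,

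$$\langle G_k,p_j-p_k\rangle=\sigma_k^2\big(K(\theta_j-\theta_k)-1+O(\omega_k^2)\big).\tag{20}$$

As $p_\infty=p_0$, this also holds for $j=\infty$ with the $K$ term omitted. For each fixed $k$ the function $G_k$ has compact support, so $\langle G_k,p_j\rangle$ is eventually constant in $j$. Thus $D$ is bounded, and part 1 follows.

*Step 4: distant pairs.* Let $j,k$ be large, with $|\theta_j-\theta_k|\ge s_0$ or $j=\infty$. By (18) and (20),

$$D(j,k)=\varphi_j+\sigma_k^2\big(c_1\omega_k-K(\theta_j-\theta_k)+O(\omega_k^2)\big).$$

If the $K$ term is nonzero, then $\varphi_j=(1+o(1))\sigma_k^2$ and $K(\theta_j-\theta_k)\le1-c$. In every case, therefore,

$$D(j,k)\ge c(\varphi_j+\omega_k\sigma_k^2).$$

By (16), $\|G_j\|^2+\|G_k\|^2$ is negligible compared with this bound, and (13) follows. For $k=\infty$ it follows from $D(j,\infty)=\varphi_j$.

*Step 5: close pairs.* Let $j\ne k$ be large with $|\theta_j-\theta_k|\le s_0$, and let $i,l$ lie between $j$ and $k$. By (16),

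$$\langle G_l,e(\theta_i)\rangle=\beta_l\sigma_{l-1}\big[h_lA_l-\mu_lK(\theta_l-\theta_i)\big],$$

where $A_l$ is the mean of $-K'(s-\theta_i)$ over $s\in[\theta_{l-1},\theta_l]$. The bound on $K''$ gives $A_l-A_{l-1}\ge c_0h_l$. By (15), the changes of all the other factors from $l-1$ to $l$ contribute $o(\sigma_kh_k^2)$. Hence

$$\langle G_l-G_{l-1},d_i\rangle\ge c\sigma_k^2h_k^2,$$

and (12) yields $D(j,k)\ge c\sigma_k^2h_k^2|j-k|$.

By (16) we also have $\|G_l-G_{l-1}\|=o(\sigma_kh_k)$. So $|\langle G_j-G_k,G_j\rangle|=o(\sigma_k^2h_k^2|j-k|)$. This proves (13) and completes part 2.

*Step 6: boundedness.* For $\xi\in[\theta_{k-1},\theta_k]$ with $k$ large, (19) gives

$$p_j(\xi)=\sum_{n_0\le i\le j}\sigma_i\chi(\xi-\theta_i)=\frac{\sigma_k}{h_k}\left(\frac1{\bar\alpha_k}\int_{\xi-\theta_j}^\infty\chi+O(k^{-1/4})\right).$$

The integral vanishes unless $\xi\in[\theta_j,\theta_j+1]$. Therefore

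$$\|p_j\|^2\le C\Big(1+\frac{\sigma_j^2}{h_j^2}+\sum_k\frac{\sigma_k^2}{h_k\sqrt k}\Big)\le C\Big(1+j^{1+4\nu-b}+\sum_kk^{2\nu-b}\Big),$$

which is bounded when $4\nu<b-1$. ∎

One more coordinate repairs the finitely many early indices.

**Lemma 2** There are $n_0$, stepsizes in $\{1,\kappa\}$ and a path in $\mathbb R\times L^2(\mathbb R)$ such that:

1. $k^b\varphi_k$ has a positive limit, $G_k$ is bounded, and the path is bounded if $b>1$;
2. for $j,k<n_0$ we have $\alpha_k=\kappa$, $G_k=G_1$ and $D(j,k)=0$;
3. (13) holds for all other pairs $j\ne k$, and (14) holds for all $k\ge n_0-1$.

**Proof** The sequence given by $\bar\ell_0=0$ and $\bar\ell_k=\beta_k\bar\ell_{k-1}+\kappa/2$ tends to infinity. Choose $n_0$ so large that Lemma 1 applies and $\bar\ell_k\ge7\kappa$ for $k\ge n_0-1$.

Take the path of Lemma 1, and choose $k_0>n_0$ beyond which (13) and (14) hold. Reset $\alpha_k=\kappa$ for $k\le k_0$, keeping the points. This rescales finitely many $G_k$ and leaves $G_k,\varphi_k$ unchanged for $k>k_0$. In particular, $D$ remains bounded.

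Let $\gamma_k=1$ for $k<n_0$, let $1>\gamma_{n_0}>\dots>\gamma_{k_0}\ge\frac12$, and let $\gamma_k=0$ for $k>k_0$, including $k=\infty$. Define a path in $\mathbb R$ with steps $-\ell_k$, where

$$\ell_0=0,\qquad\ell_k=\beta_k\ell_{k-1}+\alpha_k\gamma_k>0.$$

Since $\ell_k=O(k^{-r})$, this path converges, and we take its limit as its point of index $\infty$. Its vectors $G_k$ are the numbers $\gamma_k$, and its values vanish for $k>k_0$.

By (12), its gap $D(j,k)$ is zero if $\gamma_j=\gamma_k$, and positive otherwise. The positive gaps are bounded away from zero: for $j>k$ they are nondecreasing in $j$, and for $j\le k_0<k$ they do not depend on $k$.

For $n_0-1\le k\le k_0+1$ we have $\ell_k\ge6\kappa$. So its decrease at such a step is

$$\tfrac12(\gamma_{k-1}+\gamma_k)\ell_k\ge2\kappa(\gamma_{k-1}^2+\gamma_k^2)+\kappa/4.$$

Multiply this scalar path by $M$ and pair it with the path of Lemma 1. Values, gaps and inner products add, with the scalar contributions multiplied by $M^2$. The last term of (13) is bounded independently of $M$, because $\alpha_j=\kappa$ whenever $\gamma_j\ne0$.

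For large $M$, (13) therefore holds whenever $\gamma_j\ne\gamma_k$, and (14) holds for $n_0-1\le k\le k_0+1$. In the remaining cases either both indices exceed $k_0$, where Lemma 1 applies, or both are below $n_0$, where part 2 is immediate. ∎

**Proof of Theorem 2** Take the path of Lemma 2 and define

$$\Phi(x)=\sup_{0\le k\le\infty}\big[\varphi_k+\langle G_k,x-p_k\rangle\big].\tag{21}$$

This function is convex, Lipschitz and nonnegative. Put $\tilde p_j=p_j-(\kappa-\alpha_j)G_j$. The $j$th affine piece exceeds the $k$th by $D(j,k)$ at $p_j$, and by $D(j,k)-(\kappa-\alpha_j)\langle G_j-G_k,G_j\rangle$ at $\tilde p_j$. Both amounts are nonnegative by Lemma 2. Thus

$$\Phi(p_j)=\varphi_j,\qquad G_j\in\partial\Phi(p_j)\cap\partial\Phi(\tilde p_j).$$

We consider two problems.

(i) Let $f=0$ and $g=\Phi$. Since $y_k=p_k+\alpha_kG_k$, we have $T_{\alpha_k}(y_k)=p_k$.

(ii) Let $g=0$, and let $f$ be the Moreau envelope $f(x)=\min_u\big[\Phi(u)+\|u-x\|^2/(2\kappa)\big]$. Its gradient is $1/\kappa$-Lipschitz. Since $y_k=\tilde p_k+\kappa G_k$, we have $\nabla f(y_k)=G_k$, and again $T_{\alpha_k}(y_k)=p_k$.

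In both problems $p_\infty$ is a minimizer, $F^*=0$, and

$$\varphi_k-\tfrac\kappa2\|G_k\|^2\le F(p_k)\le\varphi_k.\tag{22}$$

In (ii), the lower bound comes from taking the envelope of the $k$th affine piece. Moreover, $\partial F(p_k)$ contains a vector of norm at most $\|G_k\|$. In (ii), this follows from (4) applied to $\Phi$. Inequality (2) holds for all stepsizes up to $\kappa$, and then (3) gives (6) with $\delta=1/(2\kappa)$.

Start from $x_0=p_0$. We show by induction that $x_{k+1}=z_{k+1}=p_k$.

First let $k\le n_0-2$. The vector $G_1$ is a subgradient of $F$ along the segment $[p_0,p_{n_0-2}]$. In (i) it is one at both endpoints. In (ii) it is the gradient at both endpoints of the larger segment $[y_1,y_{n_0-1}]$. Now $p_k=p_{k-1}-\ell_kG_1$ with $\ell_k\ge\kappa\ge\alpha'_k$. Hence $v_{k+1}=p_{k-1}-\alpha'_kG_1$ lies on $[p_{k-1},p_k]$, and $F(v_{k+1})\ge F(p_k)$.

For $k\ge n_0-1$, (4), (22) and (14) give

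$$F(v_{k+1})\ge\varphi_{k-1}-\tfrac32\kappa\|G_{k-1}\|^2\ge\varphi_k\ge F(p_k).$$

This completes the induction. Since $\|G_k\|^2=o(\varphi_k)$, parts 1 and 2 follow from (22).

For part 3, restrict $\Phi$ to the span of $p_0,\dots,p_N,p_\infty$, which contains $G_0,\dots,G_N$. Add the indicator of a ball containing these points and $\tilde p_0,\dots,\tilde p_N$. Define (i) and (ii) from the resulting function. Both problems are coercive, and the argument above is unchanged for $k\le N$. If $b>1$, the radius of the ball can be chosen independently of $N$, which bounds the sublevel set. ∎

**Bounded sublevel sets.** Suppose that $\{F\le F(x_0)\}$ has diameter $R$ and that $\alpha'_k=\alpha'\in(0,1/L]$. Applying (3) to $v_{k+1}$ at the point $(1-s)x_k+sx^*$ gives

$$F(x_{k+1})-F^*\le(1-s)(F(x_k)-F^*)+\frac{s^2R^2}{2\alpha'}.$$

With $s=2/(k+1)$ we get the familiar bound $F(x_N)-F^*\le2R^2/(\alpha'N)$.

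So if constants may depend on $R$, the best exponent for the standard momentum is $\max\{1,6/(2\kappa+1)\}$. Sharpness follows from part 3 of Theorem 2. When $\kappa\ge5/2$, we apply it with ratios approaching $5/2$ from below.

### 2.2 Line Search with the Barzilai-Borwein Rule

The stepsizes of Theorem 2 may look artificial, but the line search of [1] can produce exactly this sequence.

Algorithm 2 of [1] uses the standard $t_k$ and offers two BB quotients [5] as trial stepsizes. We treat the second one, $\langle s,q\rangle/\|q\|^2$. For $\alpha_k$ it uses

$$s=z_k-y_{k-1},\qquad q=\nabla f(z_k)-\nabla f(y_{k-1}).$$

For $\alpha'_k$ it uses $v_k$ and $x_{k-1}$ in the same way. The trial value of $\alpha'_k$ is reduced until (6) holds. The trial value of $\alpha_k$ is reduced until $F(z_{k+1})\le F(y_k)-\delta\|z_{k+1}-y_k\|^2$ or, in the version proposed for convex problems, until (2) holds.

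The quotient is undefined when $k=1$ or $q=0$, and [1] does not specify a fallback. We assume that a given value $\alpha_0\le1/(2\delta)$ is tried in these cases.

**Theorem 3** Consider this algorithm with either stopping rule. For every $b\in(0,2)$ there is a convex problem on a separable Hilbert space, with $f$ a quadratic of rank two, on which $\alpha_k\ge1/L$ for all $k$ and

$$F(x_N)-F^*\ge cN^{-b}\quad\text{for all }N.$$

Part 3 of Theorem 2 also holds, with dimension at most $N+4$.

**Proof** Choose $\kappa>1$ with $6/(2\kappa+1)=b$. By scaling we may assume $\alpha_0=\kappa$ and $\delta\le1/(2\kappa)$. Take the path and stepsizes of Lemma 2 for $r=3$. Add two coordinates $(\xi_1,\xi_2)$ and let

$$f=\frac{\xi_1^2}2+\frac{\xi_2^2}{2\kappa},$$

so that $L=1$.

Let $\eta>0$ be small. Put $E_k=0$ for $k<n_0$. For $k\ge n_0$, put $E_k=\eta2^{-k}(1,0)$ if $\alpha_{k+1}=1$, and $E_k=\eta2^{-k}(0,1)$ if $\alpha_{k+1}=\kappa$. Define $w_k\in\mathbb R^2$ by $w_{-1}=w_0$ and

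$$w_k-w_{k-1}=\beta_k(w_{k-1}-w_{k-2})-\alpha_kE_k.$$

By (5) these increments are $O(\eta k^{-3})$. Choose $w_0$ so that $w_k\to w_\infty=0$. Then $\|w_k\|\le C\eta(k+1)^{-2}$.

Let $\hat p_k=(p_k,w_k)$, with extrapolated points $\hat y_k$, and put

$$\hat G_k=(G_k,E_k)-\nabla f(\hat y_k),\qquad\hat G_0=\hat G_1,\qquad\hat G_\infty=0.$$

Define $g$ by (21), using $\varphi_k,\hat G_k,\hat p_k$. The gap $D(j,k)$ changes by $O(\eta^2(1+\min\{j,k\})^{-4})$, and it does not change if $j,k<n_0$. For small $\eta$, (13) therefore gives $g(\hat p_k)=\varphi_k$ and $\hat G_k\in\partial g(\hat p_k)$. Hence $T_{\alpha_k}(\hat y_k)=\hat p_k$, and $\hat p_\infty$ minimizes $F$ with $F^*=0$.

We check by induction that the algorithm follows this path from $\hat p_0$.

*The trial stepsize is $\alpha_k$.* For $k\le n_0$ the quotient is undefined, so the trial value is $\kappa=\alpha_k$. For $k>n_0$ we have $s=-\alpha_{k-1}(G_{k-1},E_{k-1})$. The Hessian of $f$ annihilates the first component and multiplies the second by $1/\alpha_k$. So the quotient equals $\alpha_k$.

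*No backtracking occurs.* By (14), $\kappa\|E_k\|^2\le\|G_k\|^2$ for small $\eta$. This gives (2). Then (3) with $x=\hat y_k$ gives the other stopping rule.

*The extrapolated point is accepted.* Every BB quotient of this $f$ lies in $[1,\kappa]$, so $\alpha'_k\le\kappa$. For $k\le n_0-2$ the new coordinates are constant, and the argument for problem (i) applies. For $k\ge n_0-1$, the set $\partial F(\hat p_{k-1})$ contains a vector $(G_{k-1},O(\eta k^{-2}))$. By (4),

$$F(v_{k+1})-F(\hat p_k)\ge\varphi_{k-1}-\varphi_k-\kappa\|G_{k-1}\|^2-C\eta^2k^{-4}.$$

For small $\eta$ this is nonnegative by (14).

Thus $F(x_N)\ge\varphi_{N-1}\ge cN^{-b}$. The reduction to finite dimension is as before, keeping the two new coordinates. ∎

Enforcing (2) is therefore not enough to extend [1, Theorem 2] to this line search. Corollary 1 provides a repair. Clip the trial values of $\alpha_k$ to a fixed compact interval in $(0,\infty)$ and backtrack until (2) holds. The accepted stepsizes then lie in an interval determined by the clipping bounds, the backtracking factor and $L$. It suffices to use the momentum that corresponds to the ratio of its endpoints.

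## 3 Nonmonotone APG

We first remove the comparison altogether. Then no value of the damping protects the method against fluctuating stepsizes.

**Proposition 1** Let $\kappa>1$, and let $\{t_k\}$ have any damping $r>1$. There are $\lambda\in(0,1/\kappa)$ and stepsizes $\alpha_k\in\{1,\kappa\}$ with the following property. For $f(x)=\lambda x^2/2$ and $g=0$ on $\mathbb R$, the iteration with $x_0=1$ and $x_{k+1}=z_{k+1}$ for all $k$ satisfies $\limsup|x_k|^{1/k}>1$.

This is classical parametric resonance. Attia and Koren [15] use related matrix products to prove that Nesterov's method is algorithmically unstable.

**Proof** Consider the state $(S_1,S_2)=(x_k,(x_k-x_{k-1})/\sqrt\lambda)$. With momentum coefficient $1$, a step of size $\alpha$ acts on it by

$$I+\sqrt\lambda\begin{pmatrix}0&1\\-\alpha&0\end{pmatrix}+O(\lambda).$$

Let a cycle consist of $\lfloor\pi/(2\sqrt{\kappa\lambda})\rfloor$ steps of size $\kappa$, followed by $\lfloor\pi/(2\sqrt\lambda)\rfloor$ steps of size $1$. As $\lambda\to0$, its matrix tends to $-\operatorname{diag}(\sqrt\kappa,1/\sqrt\kappa)$. Every matrix close to this limit preserves the cone $|S_2|\le|S_1|$ and multiplies $|S_1|$ there by at least $\kappa^{1/4}$. Fix a small $\lambda$. Since $\beta_k\to1$, every sufficiently late cycle of the actual method has these properties.

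Begin with steps of size $1$. The state never vanishes, since $x_3\ne0$ and the step matrices are invertible for $k\ge3$. Late steps turn it by an angle $\sqrt\lambda+O(\lambda)$, so it enters the cone at arbitrarily late times. From one such time on, repeat the cycle. ∎

The nonmonotone APG of [1] lies between this iteration and Algorithm 1. It accepts $z_{k+1}$ at once if

$$F(z_{k+1})\le c_k-\delta\|z_{k+1}-y_k\|^2,$$

where the reference value satisfies $c_k\ge F(x_k)$ [1, Lemma 2]. The examples of Theorem 2 satisfy

$$F(x_k)-F(z_{k+1})\ge\kappa\|G_k\|^2\ge\|z_{k+1}-y_k\|^2/\kappa.$$

This follows from $\ell_k\ge\kappa$ for $k\le n_0-2$, and from (14) and (22) afterwards. So for $\delta\le1/\kappa$ and the same stepsizes, nonmonotone APG generates the same iterates, and the lower bound of Theorem 2 applies to it. The proof of Theorem 1 uses $\Delta_k\ge0$, and we do not know the exact exponent of the nonmonotone method.
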